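# Adaptive Submodular Maximization under Stochastic Costs with Limited Overflow

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that selects items with random costs can overrun its budget. The known constant-factor guarantee for monotone adaptive submodular utilities lets the policy do so freely and then discard the offending item. We determine what is achievable when overflow is forbidden or rationed.

Consider $n$ items whose positive integer costs are independent of each other and of the item states. The budget is $B$, and the probability of overflow must be at most $\delta$ under every realization of the states. Using only an oracle for expected marginal utilities, we obtain in polynomial time the approximation factor

$$O\left(\min\left\{\frac1\delta,\ \log n,\ \frac{\log B}{\log\log B}\right\}\right).$$

For $B\ge n$ and every $\delta\in[0,1]$, this is optimal up to a constant among algorithms that make at most $2^{\sqrt n/10}$ queries, even if they can evaluate and sample every posterior to $n$ bits of precision. In particular, no constant factor is possible in this oracle model when the budget may never be exceeded.

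The lower bound follows from a general reduction, which has two further consequences for algorithms with polynomially many queries. With a fixed number $m\ge3$ of deterministic budgets, the best factor is $\Theta(m)$. For any class of downward-closed constraints that is closed under adding a separate cardinality budget, every achievable constant factor is also achieved by a possibly inefficient policy that does not know the prior and sees only marginals at subsets of its own selection.

## 1. Introduction

Adaptive submodularity (Golovin and Krause, 2011) explains why greedy policies succeed in viral marketing, active learning and sensor placement, even when observations are strongly correlated. In these applications, the price of an action is often known only after the action is taken. Parthasarathy (2020) added random costs to the framework and gave a policy, MIX, that earns a $\frac16(1-e^{-1/4})$ fraction of the optimal utility. Like the stochastic knapsack model of Dean et al. (2008), this guarantee rests on a convention: an item that turns out not to fit is discarded. A policy may rely on this convention in every run.

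Many budgets allow no such thing. **a) Viral marketing:** a free trial that has been promised must be honored, however heavily it is used. **b) Active learning:** an annotator must be paid for a commissioned label, however long it takes. In both cases overflow has to be ruled out, or at least made rare.

We therefore limit the probability of overflow to $\delta$. As in Parthasarathy's fractional knapsack constraint, the limit applies separately to each realization of the item states. The case $\delta=1$ is the problem addressed by MIX, and the case $\delta=0$ is a budget that can never be exceeded. We determine the approximability of the whole range up to a constant.

### 1.1. Our Contributions

**1) Policies for Limited Overflow:** We present two policies, PRICE and BLOCK. Combined with MIX and a single-item policy, they give the factor $O(\min\{1/\delta,\log n,\log B/\log\log B\})$ for every monotone adaptive submodular utility with independent integer costs (Theorem 2). They need only the cost distributions and the current expected marginals.

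**Significance:** Constant factors are known for linear utilities (Gupta et al., 2011; Ma, 2018). For submodular utilities with independent item states, Fukunaga et al. (2019) obtained a constant factor without overflow, and Yang et al. (2022) obtained one with discards, both in pseudo-polynomial time. Limits on the overflow probability were studied for linear utilities by Kleinberg et al. (2000), and Barak and Talgam-Cohen (2026) study a linear model in which overflow forfeits all value. To our knowledge, no guarantee was known for general adaptive submodular utilities when $\delta=0$.

**2) A Matching Lower Bound:** For $B\ge n$, improving this factor by more than a constant requires more than $2^{\sqrt n/10}$ oracle queries (Theorem 7). This holds even when each cost takes two values and each realization of the utility is a partition matroid rank function.

**Significance:** The constant guarantee of MIX depends essentially on discards. For $\delta$ as small as roughly $1/\log n$, and large $B$, nothing is substantially better than running MIX with probability $\delta$ and otherwise doing nothing. Together with the result of Fukunaga et al. (2019), the case $\delta=0$ separates adaptive from ordinary submodular maximization by an unbounded factor under a single budget.

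**3) Other Constraints:** Under a fixed number $m\ge 3$ of deterministic budgets, the best polynomial-query factor lies between $m-1$ and $2(m+1)$ (Theorem 10). We also show that a lower bound against prior-free policies, under any downward-closed constraint, becomes an exponential query lower bound once a separate cardinality budget is added (Theorem 11).

**Significance:** Ordinary submodular functions admit a $1-1/e-\varepsilon$ fraction of the optimum for every fixed $m$ (Kulik et al., 2013). That result evaluates many candidate solutions before committing to one. Theorem 11 shows that, in the worst case, such look-ahead cannot beat policies that see only marginals at subsets of what they have already selected.

**4) Silent Hints:** A *silent hint* is information that changes no expected marginal. It is compatible with adaptive submodularity, but it can reveal which marginals will survive later selections. Theorem 6 makes any silent hint available to the optimal policy while hiding it from algorithms with few queries. Proving hardness then reduces to comparing two optimal policies, one with the hint and one without.

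The construction uses secret sharing (Shamir, 1979) and a hidden random subset (Nemhauser and Wolsey, 1978). Golovin and Krause (2011) used informative items of zero utility to prove hardness in the *absence* of adaptive submodularity. Our reduction has to preserve that property and withstand posterior queries.

### 1.2. Applications

PRICE and BLOCK apply whenever an adaptive submodular utility is paired with independent, non-refundable costs. Examples include viral marketing with full-adoption feedback, version-space reduction, and the placement of unreliable sensors (Golovin and Krause, 2011). Our lower bounds concern the function class, not these particular applications. They show that a better guarantee for an application must use more than adaptive submodularity and oracle access to the prior.

## 2. Preliminaries

**States, Costs and Utilities:** The ground set $E$ has $n$ items. The state vector $S$ has a prior of finite support, and states may be correlated. The costs $C(e)$ are positive integers with explicitly given finite distributions. They are independent of each other and of $S$. The utility of $A\subseteq E$ is $f(A)=F(A,S)\ge0$.

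A subrealization $\varphi$ assigns states to a set $dom(\varphi)$ of items, and $\varphi\subseteq S$ is the event that it agrees with $S$. If this event has positive probability, define

$$\Delta(e|\varphi)=\mathbf E\big[f(dom(\varphi)\cup\{e\})-f(dom(\varphi))\,\big|\,\varphi\subseteq S\big].$$

Thus $\Delta(e|\varphi)=0$ for $e\in dom(\varphi)$.

**Definition 1 (Golovin and Krause, 2011)** *The function $f$ is (monotone) adaptive submodular if $\mathbf E[f(\emptyset)]=0$ and $\Delta(e|\varphi)\ge\Delta(e|\varphi')\ge0$ whenever $\varphi\subseteq\varphi'$.*

**Problem Formulation:** A policy $\pi$ *attempts* distinct items one at a time and observes their states and costs. If the total cost exceeds the integer budget $B$, the policy *overflows*: the last item is discarded and the run ends. Let $f(\pi)$ be the utility of the retained items. For $\delta\in[0,1]$, our problem is

$$\max_\pi\ \mathbf E[f(\pi)]\quad\text{subject to}\quad \Pr[\pi\text{ overflows}\mid S=\phi]\le\delta\quad\forall\phi\in supp(S).\tag{$\mathcal I_\delta$}$$

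Its optimal value is $\mathrm{OPT}$. A feasible policy has *factor* $\gamma$ if $\gamma\,\mathbf E[f(\pi)]\ge\mathrm{OPT}$. We read $1/\delta$ as infinite when $\delta=0$.

**Oracles:** Our policies query only $\Delta(e|\varphi)$ at the current subrealization. Our lower bounds allow much more. A *$b$-bit oracle* accepts any $\varphi$, $e$ and $A$, whether or not they are observed or affordable, and returns any of the following:

1. whether $\Pr[\varphi\subseteq S]>0$, and if so the exact value of $\Delta(e|\varphi)$;
2. $\Pr[\varphi\subseteq S]$ and $\mathbf E[f(A)\mid\varphi\subseteq S]$, with relative error at most $2^{-b}$;
3. a fresh sample of $S$ given $\varphi\subseteq S$, with total variation error at most $2^{-b}$.

An algorithm must be feasible and meet its guarantee for every such oracle. Its computation is unrestricted. We take $b=n$ unless stated otherwise.

**Two Basic Facts:** Suppose a procedure selects a set $A$ using the states it has observed and auxiliary randomness independent of $S$. Let $\varphi_e$ be its subrealization just before it selects $e$. Fixing the auxiliary randomness and telescoping gives

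$$\mathbf E[f(A)]=\mathbf E\Big[\sum_{e\in A}\Delta(e|\varphi_e)\Big].\tag{1}$$

Costs count as auxiliary randomness, so (1) applies both to the attempted set and to the retained set of a policy.

Now let two such procedures select $A$ and $A^*$. Let $\psi$ be the final subrealization of the first, and let $\varphi_e^*$ refer to the second. Running them one after the other, in both orders, and applying (1) gives the usual concatenation bound

$$\mathbf E[f(A^*)]\le\mathbf E[f(A\cup A^*)]=\mathbf E[f(A)]+\mathbf E\Big[\sum_{e\in A^*}\Delta(e|\psi\cup\varphi^*_e)\Big].\tag{2}$$

## 3. PRICE and BLOCK Policies

A limit on overflow gives each item a deadline: it must be attempted before too much has been spent. Let $r(e,x)=\Pr[C(e)>B-x]$ be the risk of attempting $e$ after spending $x$. An *option* is a pair $o=(e,i)$ with $1\le i\le n$ and $r(e,0)\le\delta i/n$. Its *deadline* is

$$d(o)=\max\{x\in\{0,\dots,B\}: r(e,x)\le\delta i/n\}.$$

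There is one *resource* for each integer $x\ge0$, and a further resource $*$ for risk. Put $\mu_x(e)=\mathbf E[\min\{C(e)/(x+1),1\}]$. The *loads* of $o=(e,i)$ are

$$a_x(o)=\mu_x(e)\,\mathbf 1[d(o)\le x],\qquad a_*(o)=i/n.$$

The policy SINGLE attempts one item $e$ with probability $\min\{1,\delta/r(e,0)\}$, read as $1$ if $r(e,0)=0$. It chooses the item that maximizes its expected utility, which is then

$$v=\max_e\ \Delta(e|\emptyset)\,(1-r(e,0))\min\{1,\delta/r(e,0)\}.$$

PRICE and BLOCK maintain the current subrealization $\varphi$ and the amount spent $\sigma$. To *nominate* $(e,i)$ means to attempt $e$ with probability $p$, using a fresh coin. For the analysis, $\varphi$ and $\sigma$ include an overflowing item and the loops continue after an overflow. No further nomination can then occur.

> **Algorithm 1: PRICE**
>
> Set $\Lambda=\log_2(6n^4)$ and $p=1/(2\Lambda)$. Let $R$ consist of $*$ and all deadlines. Set $y_x=v/|R|$ for $x\in R$.
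>
> **for** each option $o=(e,i)$, in nondecreasing order of deadline:
> - **if** $\sigma>d(o)$, declare $o$ *missed*;
> - **else if** $\Delta(e|\varphi)>\sum_{x\in R}y_xa_x(o)$, multiply each $y_x$ by $1+a_x(o)$ and nominate $o$.

> **Algorithm 2: BLOCK**
>
> Let $\Gamma\ge2$ be the least integer with $\Gamma^\Gamma>B$. Set $p=1/(12\Gamma)$ and $u_j=\Gamma^j-1$ for $j\ge0$. Place each option $o$ in the first block $j\ge1$ with $d(o)\le u_j$, and give it size $s(o)=a_{u_j}(o)+a_*(o)$.
>
> **for** $j=1,\dots,\Gamma$:
> - **while** $\sigma\le u_{j-1}$, the size nominated from block $j$ is below $1$, and the block has an unnominated option of positive marginal: nominate such an option maximizing $\Delta(e|\varphi)/s(o)$;
> - **if** now $\sigma>u_{j-1}$, declare every option of block $j$ *missed*.

Truncated costs come from Dean et al. (2008), and their use at many scales from Gupta et al. (2011). The prices follow Awerbuch et al. (1993). Accepting greedy candidates at random also appears in Amanatidis et al. (2020).

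### 3.1. Analysis of PRICE and BLOCK

**Theorem 2** *Let $f$ be adaptive submodular. For $\delta\le1/2$, the three policies above are feasible for $(\mathcal I_\delta)$, and*

$$\mathrm{OPT}\le6v+32\Lambda\,\mathbf E[f(\mathrm{PRICE})],\qquad \mathrm{OPT}\le2v+288\Gamma\,\mathbf E[f(\mathrm{BLOCK})].$$

*For every $\delta\in[0,1]$, there is a polynomial-time policy with factor $\min\{28/\delta,\ 64\Lambda,\ 576\Gamma\}$.*

**Proof outline:** The optimal policy puts expected load at most $2$ on each resource (Lemma 3). Its items are charged to our nominations, to prices, or, if we missed them, to their own marginals in the optimal run (Lemma 4). The last charge is at most half of the optimum, because each option is missed with probability at most $1/2$ under *every* realization of the states.

**Complete proof:** Assume $\delta\le1/2$. Following the emulation argument of Parthasarathy (2020), we run an optimal policy on the same states as our policy but on an independent copy of the costs. The two runs are independent given $S$.

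Let $A^*$ be the set retained by the optimal run. Call its attempt of $e$ after spending $x$ *reckless* if $r(e,x)>\delta$. Assign every other attempt the option $(e,i)$ with the least $i$ satisfying $r(e,x)\le\delta i/n$. Then $x\le d(e,i)$. Let $O$ be the set of assigned options.

**Lemma 3** *For every resource $x$ and every $\phi$, we have $\mathbf E[\sum_{o\in O}a_x(o)\mid S=\phi]\le2$. The expected sum of $\Delta(e|\emptyset)$ over retained reckless attempts is at most $v$.*

**Proof** Let $x$ be an integer. Every attempt with positive load on $x$ starts after spending at most $x$. Over these attempts, the quantities $\min\{C(e)/(x+1),1\}$ sum to less than $1$ without the last one, and hence to at most $2$. Each cost is independent of $S$ and of the preceding history, so taking expectations proves the bound.

Given $S$, the expected sum of the risks of all attempts equals the overflow probability, which is at most $\delta$. If $\delta=0$, all risks vanish, no attempt is reckless, and every assigned option has $a_*=1/n$.

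If $\delta>0$, an assigned attempt of risk $r$ has $a_*\le1/n+r/\delta$, which proves the bound for $*$. A reckless attempt of risk $r$ contributes $\Delta(e|\emptyset)(1-r)$ in expectation. This is at most $vr/\delta$, because $r\ge r(e,0)$ and $r>\delta$. Summing proves the last claim. ∎

Consider either of our two policies. Let $\bar A$ be its attempted set, $\psi$ its final subrealization, and $W$ the sum of the marginals of its nominations at the times they are made. Each nomination concerns an unattempted item and satisfies $\sigma\le d(o)$. Its risk is therefore at most $\delta a_*(o)\le1/2$. By (1),

$$\mathbf E[f(\bar A)]=p\,\mathbf E[W],\qquad \mathbf E[f(\pi)]\ge p\,\mathbf E[W]/2,\tag{3}$$

and summing the risks gives

$$\Pr[\text{overflow}\mid S]\le p\delta\,\mathbf E\Big[\sum_{o\text{ nominated}}a_*(o)\,\Big|\,S\Big].\tag{4}$$

If $\sigma>x$, then the quantities $\min\{C(e)/(x+1),1\}$ of the attempted items sum to at least $1$. Hence, between iterations of either for-loop,

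$$\Pr[\sigma>x\mid S]\le p\,\mathbf E\Big[\sum_{(e,i)\text{ nominated so far}}\mu_x(e)\,\Big|\,S\Big].\tag{5}$$

**Lemma 4** *Suppose that each option is missed with probability at most $1/2$ given any value of $S$. Suppose also that the run determines prices $y_x\ge0$, with sum $Y$, such that every option $o=(e,i)$ that is neither missed nor nominated satisfies $\Delta(e|\psi)\le\sum_xy_xa_x(o)$. Then*

$$\mathrm{OPT}\le2v+4\,\mathbf E[W+Y].$$

**Proof** Apply (2) to $\bar A$ and $A^*$, and divide the terms $\Delta(e|\psi\cup\varphi_e^*)$ into four classes.

- Reckless attempts contribute at most $v$, by Lemma 3.
- If the assigned option is missed, bound the term by $\Delta(e|\varphi_e^*)$. The runs are independent given $S$, so by (1) these terms contribute at most $\mathrm{OPT}/2$.
- If the option was nominated, bound the term by its marginal at nomination. These terms contribute at most $\mathbf E[W]$.
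- The remaining terms sum to at most $\sum_xy_x\sum_{o\in O}a_x(o)$. By conditional independence and Lemma 3, they contribute at most $2\,\mathbf E[Y]$.

Thus $\mathrm{OPT}\le p\,\mathbf E[W]+v+\mathrm{OPT}/2+\mathbf E[W]+2\,\mathbf E[Y]$. Rearranging and using $p\le1$ proves the lemma. ∎

**Proof [Theorem 2]** SINGLE is feasible by definition.

*PRICE.* A nomination raises the sum of the prices by less than its marginal, so $Y\le v+W$. There are at most $n^2$ options, and the item of each has $\Delta(e|\emptyset)\le2v$. Hence $Y\le(1+2n^2)v$. If $v=0$, nothing is nominated. Otherwise each price grows by a factor of at most

$$|R|(1+2n^2)\le6n^4.$$

Since $1+a\ge2^a$ on $[0,1]$, the total nominated load on each resource in $R$ is at most $\Lambda$.

Feasibility now follows from (4). When $o$ is examined, all earlier nominations have deadlines at most $d(o)$. So (5) with $x=d(o)$ bounds the probability of missing $o$ by $p\Lambda=1/2$. Prices only rise and marginals only fall, so the final prices satisfy the hypothesis of Lemma 4. We obtain $\mathrm{OPT}\le6v+8\,\mathbf E[W]$, and (3) gives the stated bound.

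*BLOCK.* Sizes are at most $2$, so each block has nominated size at most $3$. By (4), the overflow probability given $S$ is at most $3\Gamma p\delta\le\delta$.

For an option $o=(e,i)$ in a block before $j$, we have $\mu_{u_{j-1}}(e)\le s(o)$. For an option in block $j$, we have $\mu_{u_{j-1}}(e)\le\Gamma\mu_{u_j}(e)\le\Gamma s(o)$. By (5), block $j$ is missed with conditional probability at most

$$p\,(3(j-1)+3\Gamma)\le1/2.$$

Let $W_j$ be the part of $W$ due to block $j$. Consider an option $o=(e,i)$ of this block that is neither missed nor nominated and has $\Delta(e|\psi)>0$. The while-loop must have ended with nominated size at least $1$. Each nomination had marginal per unit size at least $\Delta(e|\psi)/s(o)$. Hence $\Delta(e|\psi)\le W_js(o)$.

Lemma 4 therefore applies with $y_{u_j}=W_j$ and $y_*=W$, so that $Y=2W$. It gives $\mathrm{OPT}\le2v+12\,\mathbf E[W]$, and (3) gives the stated bound.

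*Combining the policies.* A fair coin between SINGLE and PRICE has factor $64\Lambda$. A fair coin between SINGLE and BLOCK has factor $576\Gamma$. Theorem 8 of Parthasarathy (2020), with exact greedy steps, states that MIX earns at least $\frac16(1-e^{-1/4})>1/28$ of the optimum of $(\mathcal I_1)$. Running MIX with probability $\delta$ is therefore feasible for $(\mathcal I_\delta)$ and has factor $28/\delta$. This is the smallest of the three bounds when $\delta>1/2$. ∎

Since $\Lambda=O(\log n)$ and $\Gamma=O(\log B/\log\log B)$, this is the factor announced in the introduction.

## 4. Silent Hints

**Definition 5** *A hinted instance on items $E_0$ consists of a finitely supported random pair $(Z,S)$ and utilities $F(A,S,Z)\ge0$ that are adaptive submodular conditional on each value of $Z$. The hint $Z$ is silent if, for all $e$ and $\varphi$, the conditional marginal $\Delta(e|\varphi,Z=z)$ is the same for every $z$ compatible with $\varphi$.*

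We enlarge $E_0$ by $2t$ items called *keys*, which add no utility. The costs and the constraint on the enlarged set are arbitrary but fixed. A *blind* policy knows the hinted instance and observes the states and costs of the original items that it selects. It does not see $Z$, and it learns only the cost of a selected key.

For the next theorem, a run is cut off just before it would select its $t$-th key. Its *record* consists of $Z$, the states of all original items, all costs, and the sequence of selected items.

### 4.1. Analysis of Silent Hints

**Theorem 6** *Fix a hinted instance whose hint is silent and takes each of its values with probability at least $p_0$. Let $1\le k<t$, $b\ge k$ and $\eta=2^{-b-2}$. There is a distribution over adaptive submodular instances on the enlarged set, each with a $b$-bit oracle, with the following properties.*

*(a) In every instance, the states of some $k$ keys determine a variable $Z$ whose probabilities are within a factor $1\pm\eta$ of the original ones. Given $Z$, the original states and the utility behave as in the hinted instance and are independent of the key states.*

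*(b) For every algorithm making at most $Q\ge1$ queries, there is a blind policy whose record is within total variation distance $O((Qb/p_0)^2\,2^{-k})$ of the algorithm's record on a random instance.*

**Proof outline:** The key states are values of a random polynomial, and the hint is a random function of $k$ hidden keys. A query about few keys is unlikely to contain all the hidden ones. A query about many keys determines the whole polynomial, so it does not reveal which keys matter.

**Complete proof:** *Construction.* Identify the keys with distinct elements of a prime field $\mathbb F_q$. An instance is specified by a uniformly random set $K$ of $k$ keys and a function $h$ on $\mathbb F_q^k$ whose values are independent copies of the hint.

The prior of this instance is as follows. Draw a uniform polynomial $w$ of degree less than $t$, and give key $i$ the state $w(i)$. Set $Z=H(w):=h(w|_K)$, and draw the original states $S$ from their law given $Z$. The utility of $A$ is $F(A\cap E_0,S,Z)$.

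Keys have marginal zero. The marginal of an original item is an average of its conditional marginals over compatible values of $Z$, and these are all equal. So the instance is adaptive submodular.

Call $h$ *balanced* if, on every affine line of $\mathbb F_q^k$, each value $z$ has frequency in $(1\pm\eta)\Pr[Z=z]$. Here and below, $\Pr[Z=z]$ refers to the original law. By a Chernoff bound, $h$ is unbalanced with probability at most

$$2q^{2k}p_0^{-1}\exp(-\eta^2p_0q/3).$$

This is at most $\eta$ for a suitable $q\ge 2t$ polynomial in $t$, $1/\eta$ and $1/p_0$. Our distribution conditions on $h$ being balanced.

Let $J$ be a set of keys with $|J|<t$ and $K\not\subseteq J$. The polynomial $g(X)=\prod_{j\in J}(X-j)$ has degree less than $t$ and vanishes on $J$, but not on all of $K$. The polynomials with prescribed values on $J$ split into cosets $w+\mathbb F_q\,g$. Restriction to $K$ maps each coset bijectively onto a line. For balanced $h$, therefore,

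$$\Pr\big[H(w)=z\,\big|\,w|_J\big]\in(1\pm\eta)\Pr[Z=z].\tag{6}$$

The case $J=\emptyset$ completes the proof of (a).

*The oracle.* Suppose a query prescribes $\varphi$ on original items and values on a set $J$ of keys.

1. If $|J|\ge t$, at most one polynomial fits. Answer exactly, using at most one evaluation of $H$.
2. If $|J|<t$ and $K\not\subseteq J$, answer non-sampling queries as if $w$ were independent of the original pair $(Z,S)$. To sample, first draw $(z,s)$ from the original posterior given $\varphi$. Then draw uniform polynomials with the prescribed values until one has $H(w)=z$, giving up after $T=\lceil2\ln(1/\eta)/p_0\rceil$ trials.
3. If $|J|<t$ and $K\subseteq J$, answer exactly.

In the second case, (6) shows that marginals and positivity are reported exactly, and that other numbers have relative error at most $4\eta$. The law of $(z,s)$ is within total variation distance $2\eta$ of the true posterior. An accepted polynomial has the correct conditional law, and the sampler gives up with probability at most $\eta$. So this is a $b$-bit oracle.

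*Three experiments.* Say that $K$ is *exposed* if a query falls in the third case or the selected keys include $K$.

Experiment 1 runs the algorithm as above, with $h$ unconditioned. Experiment 2 uses the same oracle, but draws the actual pair $(Z,S)$ from the original law, independently of the actual polynomial.

Fix $K$, a balanced $h$, and a complete transcript without exposure, including its record. Its probabilities in the two experiments differ only in the factor for $Z$ given the observed key states. By (6), its probability in Experiment 1 is at least $1-\eta$ times its probability in Experiment 2.

Experiment 3 modifies Experiment 2 in two ways. The function $H$ takes independent values on distinct polynomials, and every query with $|J|<t$ is answered by the second rule. We stop the algorithm if it exceeds $Q$ queries or tries an illegal selection. The oracle and the key states can now be simulated without the actual pair $(Z,S)$, so Experiment 3 describes a blind policy. It is also independent of $K$.

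Sample the values of $H$ only when they are needed. Experiments 2 and 3 can then be coupled until $K$ is exposed or two distinct evaluated polynomials agree on $K$. Distinct polynomials agree on fewer than $t$ keys. So the coupling fails only if $K$ lies in one of at most $(QT)^2+Q+1$ sets, each of size less than $t$ and determined by Experiment 3. Each such set contains $K$ with probability at most $2^{-k}$.

For every set $\mathcal X$ of records, we conclude that

$$\Pr\nolimits_1[\mathcal X\mid h\text{ balanced}]\ \ge\ \Pr\nolimits_1[\mathcal X,\ h\text{ balanced}]\ \ge\ \Pr\nolimits_3[\mathcal X]-2\eta-3(QT)^22^{-k}.$$

Since $T=O(b/p_0)$ and $\eta\le2^{-k}$, this proves (b). ∎

## 5. Lower Bounds

### 5.1. Stochastic Knapsack with Limited Overflow

**Theorem 7** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$, all $B\ge n$ and all $\delta\in[0,1]$. On instances of $(\mathcal I_\delta)$ with at most $n$ items and budget $B$, every algorithm making at most $2^{\sqrt n/10}$ queries to an $n$-bit oracle has factor at least*

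$$c\,\min\left\{\frac1\delta,\ \log n,\ \frac{\log B}{\log\log B}\right\}.$$

*This holds even if each cost takes two values and each realization of the utility is a partition matroid rank function.*

**Proof outline:** Items form levels of doubling value, and the hint names the highest level whose value is real. Exploiting a level risks one very large cost, so essentially only one level can be exploited. A blind policy learns that it has reached the highest real level only after that level's deadline has passed. This resembles the lower bound for online search (El-Yaniv et al., 2001). Theorem 6 extends it to algorithms with access to the prior.

**Complete proof:** Fix integers $L,k\ge2$. For $1\le j\le L$, level $j$ has $n_j=L2^j$ items. The hint $Z\in\{1,\dots,L\}$ satisfies $\Pr[Z\ge j]=2^{1-j}$, so that $\mathbf E[2^Z]=L+1$. A set with $x_j$ items of level $j$ has utility

$$\sum_{j\le Z}x_j+\min\Big\{2^Z,\ \sum_{j>Z}x_j\Big\}.\tag{7}$$

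For each $j<L$, share the bit $\mathbf 1[Z=j]$ among the items above level $j$, with threshold $2^j$. That is, over a sufficiently large finite field, choose a uniform polynomial of degree less than $2^j$ whose constant term is the bit. Give each of those items its value at a distinct nonzero point. Fewer than $2^j$ shares are uniformly distributed, while $2^j$ shares determine the bit. The polynomials are independent given $Z$, and an item's state is its list of shares.

Given $Z$, the function (7) is a fixed partition matroid rank function. The marginal of a new level-$i$ item is $0$ if some $j<i$ satisfies both $Z=j$ and $\sum_{l>j}x_l\ge2^j$. Otherwise it is $1$. Whenever the second condition holds, the observed states determine the first. Hence the hint is silent.

Put $c_j=k(2L+1)^{j-1}$ and $d_j=2n_jc_j$, and suppose that $B>2d_L$. Let $t=k^2+1$. Each cost is either an ordinary value or a *spike*:

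| Item | Ordinary cost | Spike | Probability of a spike |
|---|---|---|---|
| Level $j$ | $c_j$ | $B-d_j$ | $1/n_j$ |
| Key | $1$ | $B-k$ | $1/k$ |

Every spike exceeds $d_L$. Also, for $j<L$,

$$2^jc_{j+1}>d_j.\tag{8}$$

Apply Theorem 6 to this hinted instance.

**Lemma 8** *Every resulting instance has a policy that never overflows and has expected utility at least $L^2/8$.*

**Proof** Select the $k$ keys that determine $Z$, and then the items of level $Z$. Stop at the first spike. Less than $k$ has been spent before each key, and at most $k+(n_Z-1)c_Z\le d_Z$ before each later item. So the policy never overflows.

It passes the keys with probability $(1-1/k)^k\ge1/4$. It then collects at least $(1-1/e)n_Z$ items in expectation. As $\eta\le1/8$, its expected utility is at least $\frac14(1-1/e)(1-\eta)L(L+1)\ge L^2/8$. ∎

**Lemma 9** *Let $U=f(\pi)-n_Z\mathbf 1[\pi\text{ overflows}]$. Every blind policy, whatever its overflow probability, satisfies $\mathbf E[U]\le3L+1$.*

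**Proof** Call an attempt on level $j$ *early* if at most $d_j$ was spent before it, and *late* otherwise. Let $X_j$ and $X'_j$ count these attempts. By (7),

$$f(\pi)\le2^Z+\sum_{j\le Z}X_j+\sum_{j\le Z}X'_j.\tag{9}$$

Given $Z$ and the history, a late attempt on a level $j\le Z$ overflows with probability at least $1/n_j\ge1/n_Z$. Hence

$$\mathbf E\Big[\sum_{j\le Z}X'_j\Big]\le\mathbf E\big[n_Z\mathbf 1[\pi\text{ overflows}]\big].\tag{10}$$

Next, consider a history in which at most $d_j$ has been spent. By (8), for each $i$ with $j\le i<L$, the history contains fewer than $2^i$ items above level $i$. Its shares of these bits are therefore uniform. When $Z\ge j$, all bits of smaller index are zero. So the history has the same probability under every value $Z=z\ge j$. It follows that $\mathbf E[X_j\mid Z\ge j]=\mathbf E[X_j\mid Z=L]$.

No attempt is early after a spike, so at most one early attempt spikes. This gives $\sum_j\mathbf E[X_j\mid Z=L]/n_j\le1$. Since $2^{1-j}=2L/n_j$,

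$$\mathbf E\Big[\sum_{j\le Z}X_j\Big]=\sum_j2^{1-j}\,\mathbf E[X_j\mid Z=L]\le2L.\tag{11}$$

Combining (9)–(11) with $\mathbf E[2^Z]=L+1$ proves the lemma. ∎

**Proof [Theorem 7]** Set $k=\lfloor\sqrt n/3\rfloor$ and $b=n$. Let $L$ be the largest integer with $L2^{L+1}\le n/2$ and $(4L+2)^L\le\sqrt B$. Then

$$L=\Theta\big(\min\{\log n,\ \log B/\log\log B\}\big).$$

For large $n$, there are at most $n/2$ original items and at most $n/2$ keys. Moreover, $d_L\le k(4L+2)^L\le B/3$, so the construction is valid. We have $p_0\ge1/n$ and $Q\le2^{k/3}$. The distance in Theorem 6 is therefore $O(n^42^{-k/3})$.

A run can reach a $t$-th key only after retaining $k^2$ keys. None of these can have spiked, because $B-k+(k^2-1)>B$. So the cut-off changes a run with probability at most $(1-1/k)^{k^2}\le e^{-k}$. Since $|U|\le n$, Theorem 6 and Lemma 9 show that the algorithm has $\mathbf E[U]\le3L+1+o(1)\le4L$ on a random instance.

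In each instance, $Z$ is determined by the states, so feasibility implies $\Pr[\text{overflow}\mid Z]\le\delta$. Consequently,

$$\mathbf E[f(\pi)]\le4L+\delta(1+\eta)L(L+1)\le4L+2\delta L^2.$$

By Lemma 8, on some instance the algorithm earns at most a fraction $32/L+16\delta$ of the optimum. Its factor is thus at least $\frac1{48}\min\{L,1/\delta\}$. ∎

For $\delta\le1/n$, the same lower bound holds if overflow is limited only on average over the states. Indeed, in that case $\mathbf E[n_Z\mathbf 1[\text{overflow}]]\le1$.

### 5.2. Other Constraints

The next two results involve no random costs, and the selected set must always be feasible.

**Theorem 10** *Fix $m\ge3$. Adaptive submodular maximization under $m$ deterministic knapsack constraints with nonnegative costs has a polynomial-time policy with factor $2(m+1)$. No algorithm with polynomially many queries achieves a constant factor $\gamma<m-1$.*

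**Proof outline:** The constraints force a policy to stay within one of many groups of $m-1$ items. A silent hint names the only group whose items are not duplicates of one another. The complete proof is in Appendix A.

Let $\mathcal J$ be a downward-closed family on a finite set $E_0$. Let $\mathcal J_k$ be obtained by adding $2k+2$ new items, at most $k$ of which may be selected. For a realization $\phi$, the *table* of a set $A$ lists $\Delta(e|\phi|_{A'})$ for all $A'\subseteq A$ and $e\in E_0$. A *local* policy knows $\mathcal J$ but neither the prior nor the utility. It makes each randomized choice from its sequence of selections and the table of its current set. It need not be efficient.

**Theorem 11** *Suppose no local policy has factor $\gamma$ on all adaptive submodular instances under $\mathcal J$. Then, for all sufficiently large $k$, no algorithm making at most $2^{k/3}$ queries has factor $\gamma$ under $\mathcal J_k$.*

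Matroids, and intersections of a given number of matroids, are closed under passing from $\mathcal J$ to $\mathcal J_k$. For such classes, local policies achieve every constant factor that polynomially many queries can achieve.

**Proof outline:** The minimax theorem gives a mixture of instances that is hard for local policies. Secret sharing turns the identity of the instance into a silent hint. The complete proof is in Appendix A.

## References

G. Amanatidis, F. Fusco, P. Lazos, S. Leonardi, and R. Reiffenhäuser. Fast adaptive non-monotone submodular maximization subject to a knapsack constraint. In *NeurIPS*, 2020.

B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *FOCS*, 1993.

Z. Barak and I. Talgam-Cohen. Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042, 2026.

B. C. Dean, M. X. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research*, 33(4), 2008.

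R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1), 2001.

T. Fukunaga, T. Konishi, S. Fujita, and K. Kawarabayashi. Stochastic submodular maximization with performance-dependent item costs. In *AAAI*, 2019.

D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42, 2011.

A. Gupta, R. Krishnaswamy, M. Molinaro, and R. Ravi. Approximation algorithms for correlated knapsacks and non-martingale bandits. In *FOCS*, 2011.

J. Kleinberg, Y. Rabani, and É. Tardos. Allocating bandwidth for bursty connections. *SIAM Journal on Computing*, 30(1), 2000.

H. W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 1953.

A. Kulik, H. Shachnai, and T. Tamir. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research*, 38(4), 2013.

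W. Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research*, 43(3), 2018.

G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

S. Parthasarathy. Adaptive submodular maximization under stochastic item costs. In *COLT*, PMLR 125, 2020.

A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

S. Yang, S. Khuller, S. Choudhary, S. Mitra, and K. Mahadik. Correlated stochastic knapsack with a submodular objective. arXiv:2207.01551, 2022.

## Appendix A. Proofs of Theorems 10 and 11

**Lemma 12** *Consider a hinted instance with a silent hint under $\mathcal J$. Suppose the best policy that is told $Z$ earns more than $\gamma$ times as much as the best blind policy. Then, for all sufficiently large $k$, no algorithm making at most $2^{k/3}$ queries has factor $\gamma$ under $\mathcal J_k$.*

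**Proof** Apply Theorem 6 with $t=k+1$ and $b=|E_0|+2t$. No feasible run is cut off. The utilities are bounded independently of $k$, and the distance in part (b) is $O(k^22^{-k/3})$. So the algorithm's average utility is at most the blind optimum plus $o(1)$. By part (a), every instance has a feasible policy that learns $Z$ and earns the informed optimum minus $o(1)$. ∎

**Proof [Theorem 10]** Normalize all budgets to $1$.

*Lower bound.* Put $\ell=m-1$. Take $N$ groups $G_j=\{(j,1),\dots,(j,\ell)\}$, and set $\varepsilon_j=(\ell+1)^{j-N-1}$. Item $(j,i)$ costs $1-\ell\varepsilon_j$ in budget $i$, and $\varepsilon_j$ in each other budget among the first $\ell$. Budget $m$ is reserved for the keys, which cost $1/k$ there and nothing elsewhere.

Every group is feasible. If $j<j'$, then $(j,i)$ and any item of $G_{j'}$ together cost at least $1-\ell\varepsilon_j+\varepsilon_{j'}>1$ in budget $i$. So every feasible set of original items lies within one group.

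Let $Z$ be uniform on $\{1,\dots,N\}$. Give the items of $G_j$ the state $\mathbf 1[Z=j]$, and let the utility be

$$|A\cap G_Z|+\sum_{j\ne Z}\min\{1,|A\cap G_j|\}.$$

A new item has marginal $1$ if its group is untouched. Otherwise its marginal equals the observed state of that group. So the hint is silent. The informed optimum is $\ell$. A blind policy commits to a group with its first original item and earns at most $1+\ell/N$. Taking $N$ large and applying Lemma 12 proves the lower bound.

*Upper bound.* This is the usual density-greedy argument. Delete the items that are infeasible alone, and let $s(e)$ be the largest cost of $e$. Every feasible set has total size at most $m$.

Select the items of size zero. Then select greedily by $\Delta(e|\varphi)/s(e)$ until the total size reaches $1$ or no item remains. Let $W$ be the sum of the selected marginals and $\psi$ the final subrealization. Every unselected item has $\Delta(e|\psi)\le Ws(e)$, so (1) and (2) give $\mathrm{OPT}\le(m+1)\mathbf E[W]$.

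Omitting the item that brings the total size to at least $1$ makes the policy feasible and loses at most $\max_e\Delta(e|\emptyset)$. A fair coin between this policy and the best single item therefore has factor $2(m+1)$. ∎

**Proof [Theorem 11]** *A hard mixture.* Local policies form a product of simplices, with one factor for each sequence of selections and each table. This space is compact. The expected utility on a fixed instance is continuous, since it is a polynomial in finitely many coordinates. By the finite intersection property, there are finitely many instances such that every local policy fails to have factor $\gamma$ on at least one of them.

These instances define a finite game with perfect recall. In such a game, mixtures of deterministic policies are equivalent to policies that randomize at each step (Kuhn, 1953). The minimax theorem therefore gives a probability vector $\lambda$ with

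$$\max_{\pi\text{ local}}\ \sum_i\lambda_i\big(\gamma\,\mathbf E_i[f(\pi)]-\mathrm{OPT}_i\big)<0.\tag{12}$$

Group the instances by the table of the empty set. A local policy can act separately on each group, so the maximum in (12) is a sum of maxima over groups. One of these is negative. Keep that group, drop its instances of weight zero, and renormalize $\lambda$.

*A silent hint.* Encode all possible states and tables in a finite cyclic group. Draw $i$ from $\lambda$, a realization $\phi$ from the prior of instance $i$, and independent uniform pads $(\xi_e)_{e\in E_0}$. For every nonempty $A\subseteq E_0$, give the items of $A$ shares that are uniform subject to summing to the table of $A$. These sharings use independent randomness.

The new state of $e$ consists of $\phi(e)+\xi_e$ and its shares. The hint is $Z=(i,\xi)$, and the utility is that of instance $i$ at $\phi$.

Given the hint, the new states of a set $A$ carry exactly the information $\phi|_A$ about $\phi$. Indeed, shares belonging to subsets of $A$ are randomized functions of $(i,\phi|_A)$, and all other observed shares are uniform. So the conditional marginals are those of instance $i$, and they satisfy Definition 1. They are also entries of the table of $A$, which the new states of $A$ determine. Hence the hint is silent.

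A policy that is told the hint earns $\sum_i\lambda_i\mathrm{OPT}_i$. A blind policy sees only the table of its current set and randomness that it could generate from that table. It can therefore be simulated by a local policy. By (12), Lemma 12 applies. ∎
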